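\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\uA}{u_{\mathsf{A}}}
\newcommand{\uP}{u_{\mathsf{P}}}
\newcommand{\huA}{\hat{u}_{\mathsf{A}}}
\newcommand{\huP}{\hat{u}_{\mathsf{P}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Beyond Inverse Learning: Contracting with Identical Continuous-Effort Agents Takes $\eps^{-6+\Theta(1/m)}$ Samples}
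\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal faces a sequence of identical agents, each of whom chooses a hidden effort level from an interval. She observes only which of $m$ outcomes occurs, and she wants an $\eps$-optimal monotone bounded contract. For strongly convex costs, Lipschitz production and diminishing returns, Zuo showed that $\widetilde O(\eps^{-6})$ samples suffice.

We give two results under the same assumptions. First, we reduce the sample complexity to $\widetilde O(\eps^{-6+6/m})$, with hidden factors that do not depend on $m$. The algorithm learns only a coarse model of the agent, draws a list of random contracts from polytopes defined by that model, and tests them directly. Second, we prove that for $m\ge4$ every algorithm needs $\widetilde\Omega(\eps^{-6+36/(m+9)})$ samples. The optimal exponent is therefore $6-\Theta(1/m)$. It is below $6$ for every fixed number of outcomes, and the sample complexity is $\widetilde\Theta(\eps^{-6})$ once $m\ge\ln(1/\eps)$.
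\end{abstract}

\section{Introduction}

In the hidden-action model of contract theory \cite{holmstrom,grossmanhart}, a principal pays an agent according to the outcome of his work, because she cannot see the work itself. To compute a good contract she needs to know what effort costs the agent and what it produces. Ho, Slivkins and Vaughan \cite{ho} asked how she can do without this knowledge, by posting contracts repeatedly and watching the outcomes.

With no restriction on the agent, the cost of learning is exponential in the number $m$ of outcomes. Following Zhu et al.\ \cite{zhu}, Ai, Simchi-Levi and Zhong \cite{ai} showed that for fixed $m$ the minimax regret over bounded contracts is $\widetilde\Theta(T^{m/(m+1)})$. At this rate, accuracy $\eps$ takes about $\eps^{-(m+1)}$ rounds.

Zuo \cite{zuo} showed that the continuous effort model avoids this growth when agents are identical. Under diminishing returns, linear contracts induce every effort level. The principal can thus reconstruct the agent's cost and production functions, a step called inverse learning, and then optimize against the reconstruction. This takes $\widetilde O(\eps^{-6})$ samples for any $m$ \cite[Theorem 2]{zuo}. The exponent is a product of two losses. Reconstruction to accuracy $\xi$ takes about $\xi^{-3}$ samples, and an error of $\xi$ in the incentive constraints can cost the principal $\sqrt{\xi}$. We know of no later improvement of this theorem, and of no lower bound approaching it. This leads to our question:

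\begin{center}
\emph{Must the principal learn the agent to accuracy $\eps^2$ in order to find an $\eps$-optimal contract, and how many samples can she save by not doing so?}
\end{center}

\subsection{Summary of Results}

\paragraph{Learning Contracts with Fewer Samples}
In Section~\ref{sec:upper} we show that $\widetilde O(\eps^{-6+6/m})$ samples suffice under exactly the assumptions of \cite[Theorem 2]{zuo}. The exponent is $4$ for three outcomes, $4.5$ for four and $5$ for six, and the hidden factors are independent of $m$. The algorithm learns the agent only to accuracy about $\eps^{2-2/m}$. This is too coarse for computing a good contract. However, the agent's gain from deviating is convex in the contract, and we use this to show that a suitable random contract is good often enough to be found by testing.

\paragraph{Limits on Learning Contracts with Many Outcomes}
In Section~\ref{sec:lower} we show that a saving of order $1/m$ in the exponent is the most one can have: $\widetilde\Omega(\eps^{-6+36/(m+9)})$ samples are necessary. In particular, the optimal exponent among bounds that do not depend on $m$ is exactly $6$. This last statement remains true if the principal may experiment with non-monotone contracts and unlimited payments.

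\subsection{Organization of paper}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state and discuss the upper and lower bounds, and Sections~\ref{sec:proofupper} and~\ref{sec:prooflower} prove them. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:stage} analyzes the estimation stage that we take from \cite{zuo}.

\subsection{Additional Related Works}
Chen, Chen, Deng and Huang \cite{chen} learn bounded contracts for a fixed agent with a number of samples polynomial in $m$ and $1/\eps$. They assume first-order stochastic dominance and concavity of every tail probability as a function of cost. Neither is assumed here. Cohen, Deligkas and Koren \cite{cohen} treat risk-averse agents and a narrower class of contracts, and Bacchiocchi et al.\ \cite{bacchiocchi} treat agents with few actions.

Other recent results concern different kinds of uncertainty. In \cite{bernasconi,poiani} the agent's private information is a single cost parameter. In \cite{pseudo,hogsgaard} the principal observes samples of the agent's type. These results do not apply when a continuum of unknown actions is seen only through outcomes.

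\section{The Model and Preliminaries}
\label{sec:model}

We use the model of \cite{zuo} and most of its notation.

\subsection{Basic Components in Principal-Agent Framework}

The agent chooses an action $a\in\cA=[0,A_{\max}]$ at cost $c(a)$, where $c$ is increasing and convex and $c(0)=0$. There are $m\ge2$ outcomes, worth $0=\pi_1<\dots<\pi_m\le1$ to the principal. Action $a$ produces outcome $j$ with probability $f_j(a)$. We write $G_j(a)=\sum_{l\ge j}f_l(a)$ for the tail probabilities and $r(a)=\ip{\pi}{f(a)}$ for the expected output.

\paragraph{Contracts}
A contract is a vector $s\in\bbR^m_{\ge0}$ of payments, one for each outcome. It is \emph{monotone} if $s_1\le\dots\le s_m$ and \emph{bounded} if no payment exceeds $1$. The \emph{linear contract} $\beta\ge0$ is the vector $\beta\pi$.

\paragraph{Utilities}
The two parties have expected utilities
\[
\uA(a;s)=\ip{s}{f(a)}-c(a),\qquad \uP(a;s)=\ip{\pi-s}{f(a)}.
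\]
The agent maximizes $\uA(\cdot\,;s)$. He breaks ties in favor of the principal, and any remaining ties in favor of the smallest action. We call the chosen action his \emph{response}, and write $\uP(s)$ for the principal's resulting utility. The \emph{incentive gap} of an action is
\[
\Gamma(a;s)=\max_{b\in\cA}\uA(b;s)-\uA(a;s).
\]
As a maximum of affine functions, $\Gamma(a;s)$ is convex in $s$.

Let $\OPT$ be the largest value of $\uP$ over monotone bounded contracts. Subtracting $s_1$ from all payments leaves incentives unchanged, so it is enough to maximize over
\[
\cS=\{s: 0=s_1\le s_2\le\dots\le s_m\le1\}.
\]
This is a simplex of dimension $m-1$, and it contains $\pi$. The functions $f$ and $c$ will always be continuous. The best-response correspondence then has a closed graph, so $\uP$ is upper semicontinuous and attains its maximum on $\cS$. Since $\uP(\pi)=0$, we have $0\le\OPT\le1$.

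\subsection{Repeated Interactions with Identical Agents}

The principal knows $\pi$, but not $f$ or $c$. To take one \emph{sample}, she posts a contract and observes an independent outcome drawn from $f(a)$, where $a$ is the response. She may randomize and adapt to earlier samples. At the end she returns a contract.

\begin{definition}
A contract $s$ is \emph{$\eps$-optimal} if $\uP(s)\ge\OPT-\eps$.
\end{definition}

Our algorithm returns a monotone bounded contract. Our lower bound allows any contract to be returned. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\eps)$.

\subsection{Abel's Lemma and Concentration}

Write $\Delta s_j=s_j-s_{j-1}$. Summation by parts gives $\ip{s}{f(a)}=s_1+\sum_{j\ge2}\Delta s_jG_j(a)$. Consequently, for distributions $f,f'$ with tails $G,G'$,
\begin{equation}
\label{eq:abel}
|\ip{s}{f-f'}|\le\max_j|G_j-G_j'|\qquad\text{for all }s\in\cS.
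\end{equation}

We use two concentration bounds for $N$ independent, identically distributed samples. By Hoeffding's inequality, the mean of $[-1,1]$-valued samples is more than $\zeta$ from its expectation with probability at most $2e^{-N\zeta^2/2}$. By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart}, some empirical tail probability is more than $\zeta$ from the true one with probability at most $2e^{-2N\zeta^2}$.

\section{Learning Contracts with Fewer Samples}
\label{sec:upper}

The following are the hypotheses of \cite[Theorem 2]{zuo}. As there, the principal knows $L$, $\lambda$ and $\beta_{\max}$, and we treat them as constants.

\begin{assumption}
\label{ass}
The instance has the following properties.
\begin{enumerate}
\item The cost $c$ is twice differentiable, with $c''\ge\lambda>0$.
\item Every $G_j$ is $L$-Lipschitz.
\item The expected output $r$ is twice differentiable, concave and strictly increasing.
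\item The response to the linear contract $\beta_{\max}$ is $A_{\max}$, and $A_{\max}\le L/\lambda$.
\end{enumerate}
\end{assumption}

\subsection{Algorithm and Main Result}

Algorithm~\ref{alg} has two stages. The first is the inverse learning stage of \cite{zuo}, run at a coarser accuracy $\xi$. It produces $n=O(1/\xi)$ estimated actions $(\hat f^i,\hat c^i)$, and from them the estimates
\begin{equation}
\label{eq:hats}
\huA^i(s)=\ip{s}{\hat f^i}-\hat c^i,\qquad
\huP^i(s)=\ip{\pi-s}{\hat f^i},\qquad
\hat\Gamma^i(s)=\max_{l\in[n]}\huA^l(s)-\huA^i(s).
\end{equation}

The second stage is a binary search for the value of $\OPT$, down to a resolution $\alpha$ of order $\eps$. Given a target value $v$, it forms the polytopes
\begin{equation}
\label{eq:R}
R_i(v)=\Big\{s\in\cS:\ \huP^i(s)=v,\quad \hat\Gamma^i(s)\le4\xi+\frac{16\alpha^2}{v}\Big\}.
\end{equation}
These hold the contracts which, as far as the coarse model can tell, might induce the $i$-th action and earn $v$. The algorithm draws contracts uniformly from each polytope, with respect to volume in its affine hull. It moves each of them toward $\pi$, using the operation
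\[
s_{[t]}=(1-t)s+t\pi,\qquad t\in[0,1],
\]
and measures the utility of the result by posting it.

\begin{algorithm}[t]
\caption{Coarse Inverse Learning Followed by Testing}
\label{alg}
\begin{algorithmic}
\State Input: $\eps,\delta\in(0,1/2)$. Set $B=\max\{1,\beta_{\max}\}$ and $\Lambda=L^2/\lambda$.
\State Set $J=\lceil\log_2(32/\eps)\rceil$, \ $\alpha=2^{-J}$, \ $\gamma=\alpha^{2/m}$, \ $\xi=\alpha^2/\gamma$.
\State Set $n=\lceil2B(1+B\Lambda)/\xi\rceil$, \ $h=B/n$, \ $N_1=\lceil8B^2\xi^{-2}\ln(6n/\delta)\rceil$.
\State Set $M=\lceil\gamma^{-(m-2)}\ln(3J/\delta)\rceil$, \ $N_2=\lceil2\alpha^{-2}\ln(6JnM/\delta)\rceil$.
\State // \emph{First Stage}: build a coarse model
\For{$i=1,\dots,n$}
\State Post the linear contract $ih$ for $N_1$ rounds. Let $\hat f^i$ be the empirical distribution.
\State Set $\hat r^i=\ip{\pi}{\hat f^i}$ and $\hat c^i=ih\,\hat r^i-h\sum_{l=1}^i\hat r^l$.
\EndFor
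\State // \emph{Second Stage}: draw and test candidates
\State Set $v_{\mathrm{lo}}=0$, $v_{\mathrm{hi}}=1$, $\hat s=\pi$.
\For{$J$ iterations}
\State Set $v=(v_{\mathrm{lo}}+v_{\mathrm{hi}})/2$.
\State Draw $M$ independent uniform points from each nonempty $R_i(v)$, $i\in[n]$.
\State For each point $s$ drawn, post the \emph{candidate} $s_{[\alpha/v]}$ for $N_2$ rounds.
\If{some candidate has average realized utility at least $v-28\alpha$}
\State Let $\hat s$ be such a candidate, and set $v_{\mathrm{lo}}=v$.
\Else
\State Set $v_{\mathrm{hi}}=v$.
\EndIf
\EndFor
\State Return $\hat s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $m\ge2$ and $\eps,\delta\in(0,1/2)$. Under Assumption~\ref{ass}, Algorithm~\ref{alg} returns a monotone bounded contract that is $\eps$-optimal with probability at least $1-\delta$. It uses at most
\[
C\,\eps^{-6+6/m}\,\log^3\frac1{\eps\delta}
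\]
samples, where $C$ depends only on $L^2/\lambda$ and $\beta_{\max}$.
\end{theorem}

The proof is in Section~\ref{sec:proofupper}.

\begin{remark}
The proof does not use differentiability of $c$ or $r$, or the inequality $A_{\max}\le L/\lambda$. Every contract posted in the second stage is monotone and bounded.
\end{remark}

\subsection{Discussion of Result}

The gain comes from a difference in price between two kinds of measurement. Estimating one action to accuracy $\eps^2$ takes about $\eps^{-4}$ samples, whereas testing one contract to accuracy $\eps$ takes about $\eps^{-2}$. Suppose the model is coarser than $\eps^2$ by a factor $K$. The first stage then costs $(K\eps^2)^{-3}$. We show that $K^{m-2}$ candidates for each of the $(K\eps^2)^{-1}$ estimated actions make up for the lost accuracy. Up to logarithms the total is
\[
K^{-3}\eps^{-6}+K^{m-3}\eps^{-4},
\]
and the two terms agree at $K=\eps^{-2/m}$. The choice $K=1$ gives back the bound of \cite{zuo}.

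The exponent $6-6/m$ equals the exponent $m+1$ that comes from \cite{ai} when $m\in\{2,3\}$. For every $m\ge4$ it is smaller than both $6$ and $m+1$. The problem in \cite{ai} is a different one, since it allows arbitrary agents and its benchmark includes non-monotone contracts.

Several ingredients are borrowed. The first stage is from \cite{zuo}. Moving a contract toward $\pi$ to repair its incentives is due to D\"utting, Roughgarden and Talgam-Cohen \cite{drt}, and Chen et al.\ \cite{chen} also check a repaired contract by posting it. Shrinking a convex set around a good point to bound the volume of good points is a familiar argument, used for instance by Blum and Kalai \cite{blumkalai}. Our contribution is to apply it to the unknown incentive gap on the slices \eqref{eq:R}, and to show that the slices contain a good point even though their position is only estimated.

\section{Limits on Learning Contracts with Many Outcomes}
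\label{sec:lower}

The saving in Theorem~\ref{thm:upper} shrinks as $m$ grows. We now show that this is true of every algorithm.

\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$ and $m\ge2k+2$ be integers, and let $0<\eps\le(64k)^{-35}$. Suppose an algorithm takes at most $N$ samples and returns an $\eps$-optimal contract with probability at least $2/3$, on every $m$-outcome instance that satisfies Assumption~\ref{ass} with $L=2$, $\lambda=1/2$ and $\beta_{\max}=1$.
\begin{enumerate}
\item[(a)] If the algorithm never posts a payment above $H$, where $H\ge1$, then
\[
N\ge c_0\,k^{-16}H^{-3/2}\,\eps^{-6+18/(k+6)}.
\]
\item[(b)] If $k\ge8$, then whatever contracts it posts,
\[
N\ge c_0\,k^{-16}\,\eps^{-6+36/(k+6)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:prooflower}.

\begin{remark}
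The hard instances share the same $\pi$, $c$ and $r$, and in all of them every $G_j$ is nondecreasing. The bounds therefore hold even if the principal knows the cost and the expected output of every action, and even under first-order stochastic dominance.
\end{remark}

\subsection{Implications for the Optimal Sample Complexity}

Let $N^*(\eps,m)$ be the smallest $N$ for which an algorithm as in Theorem~\ref{thm:lower} exists that posts only bounded contracts.

\begin{corollary}
\label{cor}
There are absolute constants $c_1,C_1,\eps_0>0$ such that, for all $m\ge4$ and $\eps\le\eps_0$,
\[
\frac{c_1\,\eps^{-6+36/(m+9)}}{\log^{16}(1/\eps)}\ \le\ N^*(\eps,m)\ \le\ C_1\,\eps^{-6+6/m}\log^3(1/\eps).
\]
In particular, $N^*(\eps,m)=\widetilde\Theta(\eps^{-6})$ whenever $m\ge\ln(1/\eps)$.
\end{corollary}

\begin{proof}
When $\beta_{\max}=1$, Algorithm~\ref{alg} posts only bounded contracts, so the upper bound is Theorem~\ref{thm:upper} with $\delta=1/3$. For the lower bound, apply Theorem~\ref{thm:lower}(a) with $H=1$ and
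$k=\min\{\lfloor m/2\rfloor-1,\lceil\ln(1/\eps)\rceil\}$.
The condition $\eps\le(64k)^{-35}$ holds if $\eps_0$ is small enough. If the first term attains the minimum, then $18/(k+6)\le36/(m+9)$. Otherwise $\eps^{18/(k+6)}\ge e^{-18}$. Finally, $m\ge\ln(1/\eps)$ implies $\eps^{36/(m+9)}\ge e^{-36}$.
\end{proof}

\subsection{Discussion of Result}

The construction starts from an instance in which every effort level gives the principal the same utility. We add a small, fast oscillation to the outcome distribution, which traces $k$ circles and leaves the expected output unchanged. The actions on these circles act as decoys. We then plant one action just outside their convex hull, at a secret effort level and in a secret direction. A contract aligned with this direction draws order $\eps$ more effort from the agent than it pays for.

The principal can look for the planted action in two ways. She can scan effort levels with linear contracts, but the action is hard to tell from its neighbors. Or she can guess the direction, but a wrong guess only attracts a decoy. These options correspond to the two stages of Algorithm~\ref{alg}, and the lower bound balances their costs.

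Hiding a small improvement in an equal-revenue instance is the method of Kleinberg and Leighton \cite{kl}, and it is used for contracts in \cite{zhu,ai}. Follower actions that are visible only from a small region are a known obstacle in Stackelberg games \cite{letchford,peng}. The new difficulty here is that under Assumption~\ref{ass} a known linear contract induces each action, so no action can be hidden outright.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:proofupper}

Since $m\ge2$, we have $\xi=\alpha^{2-2/m}\le\alpha$. Every target $v$ in the binary search lies in $[\alpha,1]$.

\paragraph{Step 1.}
We record what the first stage provides. Say that an action \emph{belongs to} $i\in[n]$ if it is the response to some linear contract $\beta\in[(i-1)h,ih]$. The following lemma is proved in Appendix~\ref{app:stage}.

\begin{lemma}
\label{lem:stage}
Every action belongs to some $i\in[n]$. With probability at least $1-\delta/3$, for all $i\in[n]$, all $a$ belonging to $i$ and all $s\in\cS$,
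\begin{equation}
\label{eq:acc}
|\huP^i(s)-\uP(a;s)|\le2\xi,\qquad|\hat\Gamma^i(s)-\Gamma(a;s)|\le4\xi.
\end{equation}
\end{lemma}

We also need the effect of moving a contract toward $\pi$. From the definitions,
\begin{equation}
\label{eq:mix}
\uA(a;s_{[t]})=\uA(a;s)+t\,\uP(a;s),\qquad\uP(a;s_{[t]})=(1-t)\,\uP(a;s).
\end{equation}

\begin{lemma}[after \cite{drt}]
\label{lem:mix}
For every $s\in\cS$, $a\in\cA$ and $t\in(0,1]$,
\[
\uP(s_{[t]})\ge(1-t)\Big(\uP(a;s)-\frac{\Gamma(a;s)}t\Big).
\]
\end{lemma}

\begin{proof}
Let $b$ be the response to $s_{[t]}$. The agent weakly prefers $b$ to $a$ under $s_{[t]}$, so the first identity in \eqref{eq:mix} gives
\[
t\big(\uP(a;s)-\uP(b;s)\big)\le\uA(b;s)-\uA(a;s)\le\Gamma(a;s).
\]
Now apply the second identity to $b$.
\end{proof}

\paragraph{Step 2.}
We show that for every attainable target, one of the estimated hyperplanes $\{\huP^i=v\}$ contains a contract whose \emph{true} incentive gap is very small. An arbitrary move of size $\xi$ onto the hyperplane could create a gap of order $\xi$, which is too much. We choose the starting point and the direction so that the gap is quadratic in $\xi$.

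\begin{lemma}
\label{lem:anchor}
Suppose \eqref{eq:acc} holds and $\alpha\le v\le\OPT-2\xi$. Then there are an index $i$, an action $a$ belonging to $i$, and a contract $s^\circ\in\cS$ with
\[
\huP^i(s^\circ)=v\qquad\text{and}\qquad\Gamma(a;s^\circ)\le\frac{16\alpha^2}v.
\]
\end{lemma}

\begin{proof}
Let $v^+=v+2\xi$, and let $s^*\in\cS$ be optimal. The set $\{t\in[0,1]:\uP(s^*_{[t]})\ge v^+\}$ contains $0$, does not contain $1$, and is closed by upper semicontinuity. Let $t_0<1$ be its largest element, let $\bar s=s^*_{[t_0]}$, and let $a$ be the response to $\bar s$.

For $t\in(0,1]$ we have $\bar s_{[t]}=s^*_{[t_0+t(1-t_0)]}$. Lemma~\ref{lem:mix} and the choice of $t_0$ give
$(1-t)\uP(a;\bar s)\le\uP(\bar s_{[t]})<v^+$.
Letting $t\to0$ shows that $\uP(a;\bar s)\le v^+$. Therefore
\begin{equation}
\label{eq:last}
\uP(a;\bar s)=v^+\qquad\text{and}\qquad\uP(\bar s_{[t]})\le v^+\quad\text{for all }t\in[0,1].
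\end{equation}

Let $a$ belong to $i$, and put $\hat v=\huP^i(\bar s)$. By \eqref{eq:acc}, $v\le\hat v\le v+4\xi$. Set $t=1-v/\hat v$ and $s^\circ=\bar s_{[t]}$. Then $\huP^i(s^\circ)=(1-t)\hat v=v$. Moreover $0\le t\le4\xi/(v+4\xi)$, so
\[
t\,v^+\le4\xi\qquad\text{and}\qquad\frac t{1-t}\le\frac{4\xi}v.
\]
Let $b$ be the response to $s^\circ$. By \eqref{eq:mix} and \eqref{eq:last}, $\uP(b;\bar s)\le v^+/(1-t)$. Since $a$ is a best response to $\bar s$,
\begin{align*}
\Gamma(a;s^\circ)&=\big[\uA(b;\bar s)-\uA(a;\bar s)\big]+t\big[\uP(b;\bar s)-v^+\big]\\
&\le0+t\,v^+\cdot\frac t{1-t}\le\frac{16\xi^2}v\le\frac{16\alpha^2}v.\qedhere
\end{align*}
\end{proof}

\paragraph{Step 3.}
Convexity turns this one contract into a set of good contracts with large relative volume.

\begin{lemma}
\label{lem:volume}
Suppose \eqref{eq:acc} holds and $\alpha\le v\le\OPT-2\xi$. Then for some $i$ the polytope $R_i(v)$ is nonempty, and a uniform point $s$ of it satisfies $\uP(s_{[\alpha/v]})\ge v-27\alpha$ with probability at least $\gamma^{m-2}$.
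\end{lemma}

\begin{proof}
Take $i,a,s^\circ$ from Lemma~\ref{lem:anchor} and write $R=R_i(v)$. By \eqref{eq:acc}, $s^\circ\in R$, and
\[
\Gamma(a;s)\le8\xi+16\alpha^2/v\qquad\text{for all }s\in R.
\]
The affine function $\huP^i$ equals $v>0$ on $R$ and vanishes at $\pi\in\cS$. So $R$ lies in a proper affine subspace of the affine hull of $\cS$, and $\dim R\le m-2$.

Let $R'=(1-\gamma)s^\circ+\gamma R$. This is a subset of $R$ with relative volume $\gamma^{\dim R}\ge\gamma^{m-2}$. Fix $s\in R'$. By convexity of $\Gamma(a;\cdot)$, and because $\gamma\xi=\alpha^2$ and $v\le1$,
\[
\Gamma(a;s)\le\frac{16\alpha^2}v+8\gamma\xi\le\frac{24\alpha^2}v.
\]
Also $\uP(a;s)\ge v-2\xi\ge v-2\alpha$ by \eqref{eq:acc}. Lemma~\ref{lem:mix} with $t=\alpha/v$ now gives
\[
\uP(s_{[\alpha/v]})\ge\Big(1-\frac\alpha v\Big)(v-2\alpha-24\alpha)\ge v-27\alpha.\qedhere
\]
\end{proof}

\paragraph{Step 4.}
It remains to analyze the binary search and count samples.

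\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the following three ways to fail.
\begin{itemize}
\item The bounds \eqref{eq:acc} do not hold. This has probability at most $\delta/3$.
\item They hold, but some iteration with $v\le\OPT-2\xi$ draws no candidate of utility at least $v-27\alpha$. Given the past, Lemma~\ref{lem:volume} bounds the probability of this in one iteration by $(1-\gamma^{m-2})^M\le\delta/(3J)$.
\item The average realized utility of some candidate is more than $\alpha$ from its true utility. There are at most $JnM$ candidates, and realized utilities lie in $[-1,1]$. By Hoeffding's inequality, each fails with probability at most $\delta/(3JnM)$.
\end{itemize}
With probability at least $1-\delta$ none of these occurs. We claim that the search then maintains
\[
\uP(\hat s)\ge v_{\mathrm{lo}}-29\alpha\qquad\text{and}\qquad\OPT\le v_{\mathrm{hi}}+2\alpha.
\]
Both hold initially. An accepted candidate has true utility at least $v-29\alpha$, which preserves the first inequality. If no candidate is accepted, then none has true utility at least $v-27\alpha$. In that case $\OPT<v+2\xi\le v+2\alpha$, which preserves the second. At the end $v_{\mathrm{hi}}-v_{\mathrm{lo}}=\alpha$, so $\uP(\hat s)\ge\OPT-32\alpha\ge\OPT-\eps$. All candidates lie in $\cS$.

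The algorithm takes at most $nN_1+JnMN_2$ samples. Write $\iota=\log(1/(\eps\delta))$. With constants independent of $m$, we have $J=O(\iota)$ and
\[
n=O(\alpha^{-2+2/m}),\quad N_1=O(\alpha^{-4+4/m}\iota),\quad M=O(\alpha^{-2+4/m}\iota),\quad N_2=O(\alpha^{-2}\iota).
\]
Both terms are thus $O(\alpha^{-6+6/m}\iota^3)$, and $\alpha\ge\eps/64$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}

Let $d=2k+2$. Put $\nu=6/(k+6)$ for part (a) and $\nu=12/(k+6)$ for part (b). In both cases $\nu\le6/7$. Choose an integer power of two $\ell$ with
\[
2^{16}d^5\eps^{2-\nu}\le\ell\le2^{17}d^5\eps^{2-\nu},
\]
and set
\[
\eta=\frac\ell{26kd},\qquad\tau=\frac1{4d^2},\qquad\sigma=\frac{128k\eps^2}{\eta\tau}.
\]
Since $d\le4k$, we have $\eps^{1-\nu}\le\eps^{1/7}\le(16d)^{-5}$. Since $k\le d/2$, we have $\sigma\le3328\,d^5\eps^2/\ell$. Hence
\begin{equation}
\label{eq:params}
\ell\le\frac\eps8,\qquad\eta\le\frac\ell{104},\qquad\sigma\le\frac{\eps^\nu}{16}.
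\end{equation}
Throughout this section $\|\cdot\|$ is the Euclidean norm.

\paragraph{Step 1.}
We construct the instances. Let $\pi_j=(j-1)/d$ for $j\le d$. If $m>d$, the remaining outcomes get increasing values in $(\pi_d,1]$ and never occur. Payments on them have no effect, so we regard contracts and distributions as vectors in $\bbR^d$. A monotone bounded contract on $d$ outcomes extends to one on $m$ outcomes by repeating $s_d$.

Let $\cA=[0,1/4]$, write $y(a)=a+1/4$, and let
\[
c(a)=\frac a2-\frac18\ln(1+4a),\qquad\text{so that}\qquad c'(a)=\frac12-\frac1{8y(a)},\quad\frac12\le c''(a)\le2.
\]
Let $e_1$ be the point mass on outcome $1$, and let $q$ be the uniform distribution on $\{2,\dots,d\}$. Define $D:\bbR^d\to\bbR^{2k}$ by $(Ds)_l=s_l-2s_{l+1}+s_{l+2}$. This map has operator norm at most $4$, and it annihilates $\pi$ and the all-ones vector. Every instance will have the form
\begin{equation}
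\label{eq:f}
f(a)=\bar f(a)+D^\top w(a),\qquad\bar f(a)=(1-y(a))\,e_1+y(a)\,q,
\end{equation}
for a curve $w:\cA\to\bbR^{2k}$ that is $\frac1{2d}$-Lipschitz and satisfies $\|w(a)\|\le2\eta$. We view $\bbR^{2k}$ as a product of $k$ planes and write $z=(z^1,\dots,z^k)$ with $z^i\in\bbR^2$.

Divide $\cA$ into \emph{periods} of length $\ell$. Call the last $4/13$ of each period its \emph{slot}. At speed $\frac1{2d}$, a curve can travel a distance $9k\eta$ before the slot and $4k\eta$ within it.

The \emph{base instance} $\cI_0$ uses an $\ell$-periodic curve $w^0$. In each period the curve starts at the origin and visits the $k$ planes in turn. In each plane it moves out to radius $\eta$, goes once around the circle of that radius, and returns to the origin. This tour is shorter than $9k\eta$ and ends before the slot. The curve stays at the origin for the rest of the period.

An \emph{alternative instance} $\cI_{p,\theta}$ is indexed by one of the $1/(8\ell)$ periods $p$ inside $[1/8,1/4]$ and by a tuple $\theta=(\theta^1,\dots,\theta^k)$ of unit vectors in $\bbR^2$. Its curve agrees with $w^0$ outside the slot of $p$. Within that slot it travels in a straight line from the origin to
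\[
\omega_\theta=\Big(1+\frac\sigma k\Big)\frac\eta k\,\theta
\]
and back. There is room for this because $\|\omega_\theta\|\le2\eta$.

\begin{lemma}
\label{lem:valid}
All these instances satisfy Assumption~\ref{ass} with $L=2$, $\lambda=1/2$ and $\beta_{\max}=1$. In each of them $r(a)=y(a)/2$, every $G_j$ is nondecreasing, and
\begin{equation}
\label{eq:floor}
f_j(a)\ge(1-2\ell)\bar f_j(a)\ge\frac1{8d}\qquad\text{for all }j\le d.
\end{equation}
\end{lemma}

\begin{proof}
We have $\bar f_j\ge\frac1{4d}$ and $|(D^\top w)_j|\le8\eta\le\frac{2\ell}{4d}$, which gives \eqref{eq:floor}. The entries of $D^\top w$ sum to zero, so $f(a)$ is a distribution. Since $D\pi=0$ and $\ip\pi q=1/2$, we get $r(a)=y(a)/2$.

For $2\le j\le d$, with the convention $w_0=w_{d-1}=0$,
\[
G_j(a)=Q_j\,y(a)+w_{j-2}(a)-w_{j-1}(a),\qquad Q_j=\frac{d-j+1}{d-1}.
\]
So every difference quotient of $G_j$ lies in $[\frac1{d-1}-\frac1d,\,1+\frac1d]\subset[0,2]$. The other tails are constant.

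Finally, $c(0)=c'(0)=0$ and $c''\ge1/2$. We have $c'\le1/4<r'$ on $\cA$, so the linear contract $1$ induces $A_{\max}=1/4\le L/\lambda$.
\end{proof}

\paragraph{Step 2.}
We locate the agent's response. For a contract $s$, put $x=\ip sq-s_1$ and $z=Ds$. By \eqref{eq:f},
\begin{align}
\uA(a;s)&=s_1+\psi_x(a)+\ip z{w(a)},\qquad\text{where }\psi_x(a)=x\,y(a)-c(a),\label{eq:uA}\\
\uP(a;s)&=(\tfrac12-x)\,y(a)-s_1-\ip z{w(a)}.\label{eq:uP}
\end{align}
Let $a_x$ be the maximizer of $\psi_x$ on $\cA$. It is $0$ for $x\le0$, it is $1/4$ for $x\ge1/4$, and otherwise it solves $c'(a_x)=x$. The formula for $c'$ gives the equal-revenue property
\begin{equation}
\label{eq:equal}
(\tfrac12-x)\,y(a_x)\le\tfrac18\quad\text{for }x\ge0,\qquad\text{with equality for }0\le x\le\tfrac14.
\end{equation}
Define
\[
\phi(z)=\eta\max_{i\le k}\|z^i\|,\qquad E_\theta(z)=\max\{0,\ \ip z{\omega_\theta}-\phi(z)\}.
\]
The maximum of $\ip z{w^0(a)}$ over any closed interval of length $\ell$ is $\phi(z)$. Thus $E_\theta(z)$ is the advantage of the planted point over the circles. We say that $s$ \emph{exposes} $\theta$ if $E_\theta(Ds)>0$. Since $\ip z\theta\le k\max_i\|z^i\|$,
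\begin{equation}
\label{eq:excess}
E_\theta(z)\le\frac\sigma k\,\phi(z).
\end{equation}

\begin{lemma}
\label{lem:local}
In both $\cI_0$ and $\cI_{p,\theta}$, every best response $a$ to a contract $s$ satisfies
\[
|a-a_x|\le\rho_\theta(s):=\min\Big\{\tfrac14,\ \ell+2\sqrt{E_\theta(z)}\Big\}.
\]
\end{lemma}

\begin{proof}
The bound $1/4$ is trivial. Suppose $|a-a_x|>\ell$. The interval of length $\ell$ that starts at $a_x$ and extends toward $a$ contains a point $a'$ with $\ip z{w^0(a')}=\phi(z)$. If $z\ne0$ then $\phi(z)>0$, so $a'$ is not in a slot. Hence $\ip z{w(a')}=\phi(z)$ in both instances, and this is also true when $z=0$.

In both instances $\ip z{w(a)}\le\phi(z)+E_\theta(z)$. As $a$ is a best response, \eqref{eq:uA} gives
\[
\psi_x(a')-\psi_x(a)\le E_\theta(z).
\]
On the other hand, $\psi_x'(a')(a-a')\le0$, because $a'$ lies between the maximizer $a_x$ and $a$. Together with $\psi_x''\le-1/2$, this gives $\psi_x(a')-\psi_x(a)\ge(a-a')^2/4$. So $|a-a'|\le2\sqrt{E_\theta(z)}$, and $|a'-a_x|\le\ell$.
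\end{proof}

From now on $p$ and $\theta^1,\dots,\theta^k$ are independent and uniformly distributed whenever we average over them.

\begin{lemma}
\label{lem:cap}
A fixed contract exposes $\theta$ with probability at most $\sigma^{k/2}\le1/4$.
\end{lemma}

\begin{proof}
A contract with $z=0$ exposes nothing. Otherwise scale $z$ so that $\max_i\|z^i\|=1$. Exposure then means $(1+\sigma/k)\sum_i\ip{z^i}{\theta^i}>k$, which implies
\[
\sum_{i=1}^k\big(1-\ip{z^i}{\theta^i}\big)<\sigma.
\]
All summands are nonnegative. So for every $i$ we must have $z^i\ne0$ and $\ip{z^i/\|z^i\|}{\theta^i}>1-\sigma$. These $k$ events are independent. Each has probability $\arcsin(\sqrt{\sigma/2})/\arcsin(1)\le\sqrt\sigma$, by convexity of $\arcsin$ on $[0,1]$. Lastly, $\sigma\le1/16$ by \eqref{eq:params}.
\end{proof}

\paragraph{Step 3.}
We show that the principal cannot succeed without finding the direction.

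\begin{lemma}
\label{lem:gain}
In $\cI_{p,\theta}$, every $\eps$-optimal contract exposes $\theta$.
\end{lemma}

\begin{proof}
First, let $s$ be any contract that does not expose $\theta$, and let $a$ be the response. By Lemma~\ref{lem:local}, $y(a)\le y(a_x)+\ell$. Put $P=\ip s{\bar f(a)}=s_1+x\,y(a)$, which is nonnegative. We claim that
\[
y(a)/2-P\le\tfrac18+\tfrac\ell2.
\]
If $x<0$, then $y(a_x)=1/4$ and the claim follows from $P\ge0$. If $0\le x\le1/2$, it follows from \eqref{eq:equal} and $s_1\ge0$. If $x>1/2$, the left side is negative. By \eqref{eq:floor} the expected payment is at least $(1-2\ell)P$, so
\begin{equation}
\label{eq:noexpose}
\uP(s)\le(1-2\ell)\big(y(a)/2-P\big)+\ell\,y(a)\le\tfrac18+\ell.
\end{equation}

Next we construct a better contract. Let $a^\sharp\in[1/8,1/4]$ be an action in the slot of $p$ with $w(a^\sharp)=\omega_\theta$. Set
\[
x=c'(a^\sharp-8\eps),\qquad z=\tau\theta.
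\]
Then $a_x=a^\sharp-8\eps\ge1/12$, and so $x\in[1/8,1/4]$. The equation $Ds=z$ determines the increments $\Delta s_2,\dots,\Delta s_d$ up to a common additive constant. Let $s_1=0$, and choose the constant so that $\ip sq=\sum_{j\ge2}Q_j\Delta s_j=x$.

Since $\sum_{j\ge2}Q_j=d/2$, a weighted average of the increments equals $2x/d\in[\frac1{4d},\frac1{2d}]$. Any two increments differ by at most $\|z\|_1\le d\tau=\frac1{4d}$. All increments therefore lie in $[0,\frac3{4d}]$, and $s$ is monotone and bounded.

For this contract $E_\theta(z)=\sigma\eta\tau/k=128\eps^2$. Also $\psi_x(a^\sharp)\ge\psi_x(a_x)-64\eps^2$, because $\psi_x'(a_x)=0$ and $c''\le2$. By \eqref{eq:uA},
\[
\uA(a^\sharp;s)\ge\psi_x(a_x)+\phi(z)+64\eps^2.
\]
Every action outside the slot of $p$ gives the agent at most $\psi_x(a_x)+\phi(z)$. So the response $a$ lies in that slot, and $a\ge a_x+8\eps-\ell$. We have $\frac12-x\ge\frac14$ and $\ip z{w(a)}\le2\eta\tau\le\ell/2$. Thus \eqref{eq:uP} and \eqref{eq:equal} give
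\[
\OPT\ge\uP(s)\ge\frac18+\frac{8\eps-\ell}4-\frac\ell2\ge\frac18+2\eps-\ell.
\]
Since $\ell\le\eps/8$, this exceeds the bound \eqref{eq:noexpose} by more than $\eps$.
\end{proof}

\paragraph{Step 4.}
We bound the information in one sample. Let $F_0(s)$ and $F_{p,\theta}(s)$ be the distributions of the outcome when $s$ is posted in $\cI_0$ and in $\cI_{p,\theta}$.

\begin{lemma}
\label{lem:kl}
There is an absolute constant $C_0$ such that every contract $s$ available to the algorithm satisfies
\[
\Ex_{p,\theta}\,\KL\big(F_0(s)\,\|\,F_{p,\theta}(s)\big)\le\kappa,\qquad
\kappa:=\begin{cases}C_0\,d^{16}H^{3/2}\eps^{6-3\nu}&\text{in part (a)},\\ C_0\,d^{16}\eps^{6-3\nu}&\text{in part (b)}.\end{cases}
\]
\end{lemma}

\begin{proof}
Fix $\theta$, and write $\rho=\rho_\theta(s)\ge\ell$ and $I=[a_x-\rho,a_x+\rho]$. By Lemma~\ref{lem:local}, all best responses in both instances lie in $I$. If the period $p$ does not meet $I$, the two instances agree on $I\cap\cA$. The response and the outcome distribution are then the same in both, and the divergence is zero.

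At most $2\rho/\ell+2\le4\rho/\ell$ periods meet $I$, so $p$ is one of them with probability at most $32\rho$. In that case the two responses differ by at most $2\rho$. Using \eqref{eq:f}, $\|q-e_1\|\le\sqrt2$ and \eqref{eq:params},
\[
\|F_0(s)-F_{p,\theta}(s)\|\le2\sqrt2\,\rho+4\cdot3\eta\le3\rho.
\]
The KL divergence is at most the $\chi^2$ divergence, which by \eqref{eq:floor} is at most $8d(3\rho)^2=72d\rho^2$. The average over $p$ is therefore at most $2304\,d\rho^3$.

We have $\rho_\theta(s)=\ell$ unless $s$ exposes $\theta$. By Lemma~\ref{lem:cap} and \eqref{eq:params},
\[
\Ex_{p,\theta}\,\KL\big(F_0(s)\,\|\,F_{p,\theta}(s)\big)\le2304\,d\Big(\ell^3+\eps^{\nu k/2}\sup_\theta\rho_\theta(s)^3\Big).
\]
The first term satisfies $\ell^3\le2^{51}d^{15}\eps^{6-3\nu}$. For the second term we treat the two parts separately.

In part (a), $s\in[0,H]^d$, so $|z_l|\le2H$ and $\phi(z)\le3H\eta$. Then \eqref{eq:excess} gives $E_\theta(z)\le1536\,d^2H\eps^2$, and hence $\rho_\theta(s)\le80\,d\sqrt H\,\eps$. For $\nu=6/(k+6)$ we have $\nu k/2+3=6-3\nu$.

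In part (b), we use $\rho_\theta(s)\le1/4$. For $\nu=12/(k+6)$ we have $\nu k/2=6-3\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the algorithm takes exactly $N$ samples. Let $\bbP_0$ and $\bbP_{p,\theta}$ be the laws of its whole run, including its internal randomness, in $\cI_0$ and in $\cI_{p,\theta}$. Let $X_\theta$ be the event that the returned contract exposes $\theta$.

By Lemmas~\ref{lem:valid} and~\ref{lem:gain}, $\bbP_{p,\theta}(X_\theta)\ge2/3$ for all $p,\theta$. The law $\bbP_0$ does not depend on $(p,\theta)$, so Lemma~\ref{lem:cap} gives $\Ex_\theta\,\bbP_0(X_\theta)\le1/4$. Let $s^{(t)}$ be the $t$-th posted contract. The chain rule and Lemma~\ref{lem:kl} give
\[
\Ex_{p,\theta}\,\KL(\bbP_0\,\|\,\bbP_{p,\theta})=\sum_{t=1}^N\Ex_{\bbP_0}\,\Ex_{p,\theta}\,\KL\big(F_0(s^{(t)})\,\|\,F_{p,\theta}(s^{(t)})\big)\le N\kappa.
\]
By Pinsker's inequality and Jensen's inequality,
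\[
\frac23-\frac14\le\Ex_{p,\theta}\big[\bbP_{p,\theta}(X_\theta)-\bbP_0(X_\theta)\big]\le\sqrt{N\kappa/2}.
\]
Thus $N\ge1/(3\kappa)$. Substituting the two values of $\nu$ and using $d\le4k$ proves (a) and (b).
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

For identical agents with continuous effort, the sample complexity of finding an $\eps$-optimal monotone bounded contract is $\eps^{-6+\Theta(1/m)}$, up to logarithmic factors. With any fixed number of outcomes, the principal saves a polynomial factor by learning the agent coarsely and testing contracts. With logarithmically many outcomes, no method improves on the inverse learning of \cite{zuo} by more than logarithmic factors in the worst case.

We have not determined the exact exponent for fixed $m$. For $m\ge4$, our bounds place its distance from $6$ between $6/m$ and $36/(m+9)$. The hard production functions are Lipschitz but oscillate quickly, so the lower bound does not rule out faster rates when their second derivatives are bounded. Our results also leave open the case of heterogeneous agents, where a linear contract reveals only an average over types.

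\appendix

\section{Proofs for the First Stage in Section~\ref{sec:upper}}
\label{app:stage}

The argument follows the inverse learning analysis of \cite{zuo}. We give it in full, with the constants that our second stage uses.

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
\emph{Linear contracts reach every action.}
The function $\beta r-c$ is $\lambda$-strongly concave, so it has a unique maximizer $a(\beta)$. Let $\beta<\beta'$, $a=a(\beta)$ and $a'=a(\beta')$. Each of these maximizers beats the other by at least $\frac\lambda2(a'-a)^2$ under its own contract. Adding the two inequalities gives
\[
(\beta'-\beta)\big(r(a')-r(a)\big)\ge\lambda(a'-a)^2.
\]
The function $r$ is strictly increasing, and it is $L$-Lipschitz by \eqref{eq:abel}. Hence
\[
0\le a'-a\le L(\beta'-\beta)/\lambda.
\]
So $a(\cdot)$ is continuous and nondecreasing, with $a(0)=0$ and $a(B)=A_{\max}$. Every action therefore belongs to some $i$.

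Write $a_i=a(ih)$, and let $a$ belong to $i$. Then $0\le a_i-a\le Lh/\lambda$. Using the optimality of $a_i$ for the bound on costs, we get
\begin{equation}
\label{eq:grid}
\max_j|G_j(a_i)-G_j(a)|\le\Lambda h,\qquad0\le c(a_i)-c(a)\le ih\big(r(a_i)-r(a)\big)\le B\Lambda h.
\end{equation}

\emph{The estimated actions are accurate.}
Let $\zeta=\xi/(4B)$, and let $\hat G^i$ be the tails of $\hat f^i$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, with probability at least $1-\delta/3$ we have $|\hat G^i_j-G_j(a_i)|\le\zeta$ for all $i,j$. Assume this event. By \eqref{eq:abel}, $|\hat r^i-r(a_i)|\le\zeta$.

Let $V_i=ih\,r(a_i)-c(a_i)$ be the agent's utility under the linear contract $ih$, so that $V_0=0$. The optimality of $a_l$ and of $a_{l-1}$ gives
\[
h\,r(a_{l-1})\le V_l-V_{l-1}\le h\,r(a_l).
\]
Summing over $l\le i$ and using $0\le r\le1$, we obtain $0\le h\sum_{l=1}^ir(a_l)-V_i\le h$. Since $c(a_i)=ih\,r(a_i)-V_i$, it follows that $|\hat c^i-c(a_i)|\le2B\zeta+h$.

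Now combine these bounds with \eqref{eq:grid} and $h(1+B\Lambda)\le\xi/2$. For every $a$ belonging to $i$,
\[
\max_j|\hat G^i_j-G_j(a)|\le\zeta+\Lambda h\le\xi,\qquad|\hat c^i-c(a)|\le2B\zeta+h+B\Lambda h\le\xi.
\]

\emph{The estimated utilities are accurate.}
Fix $s\in\cS$. Applying \eqref{eq:abel} to $s$ and to $\pi$, we find for every $a$ belonging to $i$ that
\[
|\huA^i(s)-\uA(a;s)|\le2\xi,\qquad|\huP^i(s)-\uP(a;s)|\le2\xi.
\]
Every action belongs to some index, and every index has an action belonging to it. Hence $|\max_l\huA^l(s)-\max_b\uA(b;s)|\le2\xi$. By \eqref{eq:hats}, this gives $|\hat\Gamma^i(s)-\Gamma(a;s)|\le4\xi$.
\end{proof}

\end{document}
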